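# Minimax Conditional Coverage and Width of Prediction Intervals for Dynamic Time-Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely sequential prediction intervals can match the oracle in both conditional coverage and width when the features follow arbitrary dynamics. The model is $Y_t=f(X_t)+e^{h(X_t)}\epsilon_t$, where $f$ and $h$ lie in known bounded classes and $h=0$ is allowed. The errors are independent of the past and of the current feature. They share an unknown density $F'$, of which we assume only that $F'(y)$ and $|y|F'(y)$ are bounded.

For every pair of classes, we find the minimax time-averaged gap up to logarithmic factors, in terms of sequential fat-shattering dimensions. The scale $h$ contributes its usual estimation rate, while the location $f$ often contributes much less. For example, with constant scale and $f$ Hölder of order $\beta$ on $[0,1]^d$, the rate is $T^{-\min\{1/2,\,\beta/(\beta+d)\}}$. The procedure also has long-run coverage at least $1-\alpha-2/\sqrt T$, averaged over its randomization, on every data sequence. It is not computationally efficient in general.

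## 1. Introduction

A forecaster would like each prediction interval to have probability $1-\alpha$ given the information in hand, and to be no wider than necessary. For time series this is difficult, because the features may be non-stationary, contain past responses, or react to earlier forecasts.

Xu and Xie (2021) proposed a model suited to this difficulty: $Y_t=f(X_t)+\epsilon_t$, with regular errors and unrestricted features. They assume a Lipschitz error CDF and an estimator of $f$ with error $\delta_T$. Their coverage bound for the EnbPI interval then has order $(\log T/T)^{1/3}+\delta_T^{2/3}$, and they list conditional coverage and width as the next questions. Xu and Xie (2023) bound both, again with the term $\delta_T^{2/3}$.

These results leave open how small the two gaps can be, and whether they must be as large as the error in estimating $f$. We answer both questions for the time-averaged gaps.

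### 1.1 Contributions

- **A characterization for all classes.** Suppose the errors are independent of the past and satisfy the density bounds above. For any known bounded location and log-scale classes, the latter containing zero, the minimax gap is $r_T+\nu_T$ up to logarithms (Theorems 1 and 2). These two rates are defined in (3) and (4). We assume no stationarity or mixing of the features, and no moments, symmetry or further smoothness of the errors.
- **Intervals can converge faster than the regression function.** With constant scale, a Lipschitz function on $[0,1]$ gives the gap $T^{-1/2}$, up to logarithms. Its estimation rate is $\delta_T=T^{-1/3}$, for which $\delta_T^{2/3}=T^{-2/9}$.
- **Guarantees outside the model.** The procedure has long-run coverage on every sequence. Its conditional guarantee extends to strongly mixing errors that are independent of the features. For stationary data it also holds at each fixed time.

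Section 2 gives the setup and the algorithm. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in Appendix A.

### 1.2 Literature review

Online conformal methods give long-run or group-wise coverage on arbitrary sequences (Gibbs and Candès, 2021; Gupta et al., 2021). Srinivas (2025) adds width guarantees relative to the best fixed interval. None of these compares each interval with the conditional oracle. Zhai et al. (2026) bound coverage and length for stationary series, given a consistent fit. Halkiewicz (2026) obtains the minimax coverage rate $T^{-\beta/(2\beta+1)}$ under local stationarity.

For independent data, Ohn (2026) proves lower bounds for highest-density sets at the classical regression and conditional-density rates. Le Bars and Humbert (2025) minimize width over a class $\mathcal F$. They compare with an oracle whose level is raised by order $\sqrt{\log|\mathcal F|/n}$ when $\mathcal F$ is finite, and we measure width in the same way. For smooth symmetric errors, an error in the center is known to affect width only at second order (Lei et al., 2018; Zhai et al., 2026). That Taylor expansion is unavailable for a merely Lipschitz CDF.

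The exponents $3/4$ and $\beta/(\beta+d)$ in our examples are familiar from quantile expansions (Bahadur, 1966) and boundary estimation (Korostelev and Tsybakov, 1993). The contribution here is a single inequality that gives the rate for every class, with matching bounds under arbitrary feature dynamics.

The proofs use several existing tools:

- Sequential covers come from Ben-David et al. (2009) and Rakhlin et al. (2015).
- Chained exponential weights come from Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017).
- Our last aggregation step adapts the weight updates of Blum and Mansour (2007) and Gaillard et al. (2014).
- The lower bound uses gapped trees, as in Jia et al. (2025), and a tree-coloring argument, as in Alon et al. (2019).

## 2. Problem Setup and Algorithm

### 2.1 Data and objective

Fix $T\ge2$ and $\alpha\in(0,1)$, and put $p=1-\alpha$. We observe, one at a time,

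$$Y_t=f(X_t)+\sigma_t\epsilon_t,\qquad \sigma_t=e^{h(X_t)},\qquad t=1,\dots,T. \tag{1}$$

Here $f\in\mathcal F$ and $h\in\mathcal H$ are unknown. The known classes $\mathcal F,\mathcal H$ consist of functions from a set $\mathcal X$ to $[0,M]$, where $M\ge1$, and $0\in\mathcal H$. The case $\mathcal H=\{0\}$ is the model of Xu and Xie. Write $f_t=f(X_t)$ and $\Lambda=\log(eMT)$.

Let $\mathcal I_t$ contain $X_t$ and all earlier features, responses and randomization. Write $E_t$ for expectation given $\mathcal I_t$. The feature $X_t$ may depend on the past in any way. At time $t$ a procedure issues an interval $\hat C_t$, possibly $\mathbb R$. It may use fresh randomization independent of $(\mathcal I_t,\epsilon_t)$. Its conditional coverage is

$$\mathrm{cov}_t=P(Y_t\in\hat C_t\mid\mathcal I_t,\hat C_t).$$

Since we condition on the issued interval, randomizing between a long and a short interval cannot hide a coverage error.

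Let $F$ be the error CDF, and write $F(J)$ for the mass of an interval $J$. Define

$$Q(w)=\sup_y\{F(y+w)-F(y)\},\qquad Q(\infty)=1.$$

The oracle interval at level $p$ has width $\sigma_t\min\{w:Q(w)\ge p\}$. We measure excess width by

$$\mathrm{exc}_t=\big(Q(|\hat C_t|/\sigma_t)-p\big)_+ .$$

Thus $\hat C_t$ is shorter than the oracle interval at every level above $p+\mathrm{exc}_t$. The objective is

$$\mathrm{Gap}_T=\frac1T\sum_{t=1}^TE\big[\,|\mathrm{cov}_t-p|+\mathrm{exc}_t\,\big]. \tag{2}$$

### 2.2 Complexity of a class

Consider a complete binary tree of depth $D$ whose nodes carry labels $(x,y)\in\mathcal X\times\mathbb R$. A class $\mathcal G$ *$\gamma$-shatters* the tree if, for each path $\omega\in\{\pm1\}^D$, some $g\in\mathcal G$ satisfies $\omega_i(g(x_i)-y_i)\ge\gamma/2$ at all nodes $(x_i,y_i)$ on that path. The sequential fat-shattering dimension $D_{\mathcal G}(\gamma)$ is the supremum of such depths. Define

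$$r_T=\inf\big\{r\in[T^{-1/2},1]:\ \gamma D_{\mathcal F}(\gamma)\le Tr^2\ \text{ for all }\gamma\in[r,r^{2/3}]\big\}, \tag{3}$$

$$\nu_T=\inf\big\{\nu\in[T^{-1/2},1]:\ D_{\mathcal H}(\nu)\le T\nu^2\big\}, \tag{4}$$

with $\inf\emptyset=1$. Condition (4) is the usual balance between complexity and sample size in regression. Condition (3) is weaker because of the factor $\gamma$.

A *predictor* $v$ is a rule that computes a number $v_t$ from $x_1,\dots,x_t$.

**Lemma 1** (Sequential covers). *Let $\mathcal G$ be $[0,M]$-valued, $\gamma\ge T^{-1/2}$ and $D_{\mathcal G}(\gamma)<\infty$. There is a set $V$ of predictors with $\log|V|\le C\Lambda D_{\mathcal G}(\gamma)$, for a universal $C$, such that for every $g\in\mathcal G$ and every $x_1,\dots,x_T$, some $v\in V$ satisfies $\max_t|v_t-g(x_t)|\le\gamma$.*

We call $V$ a $\gamma$-cover. As usual we take its elements to be measurable, which is automatic for countable $\mathcal X$.

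### 2.3 Algorithm

Choose $r\le2r_T$ and $\nu\le2\nu_T$ in the sets in (3) and (4). If either set is empty, always issue $\mathbb R$, for which Theorem 1 is trivial. The *hit value* of a random interval at time $t$ is the probability, over its randomization alone, that it contains the realized $Y_t$.

**Part 1: Build the experts.** Issue $\mathbb R$ in the first $n_0=\lceil\sqrt T\rceil$ rounds. Then form the grid

$$G=\big\{(Y_i-y)e^{-y'}:\ i\le n_0,\ \ y,y'\in\{0,1/T,\dots,\lceil MT\rceil/T\}\big\}.$$

Let $U$ be a $\nu$-cover of $\mathcal H$, with $U=\{0\}$ if $\mathcal H=\{0\}$. An *expert* is a tuple $j=(u,a,b,\kappa)$ with $u\in U$, $a\le b$ in $G$, and $\kappa\in\{0,1/T,\dots,2\}$. The number $N$ of experts satisfies

$$\log(2N)\le C\Lambda T\nu^2. \tag{5}$$

Expert $j$ uses intervals $(z+a_t,z+b_t]$, where $a_t=e^{u_t}a$ and $b_t=e^{u_t}b$. Its width is therefore prescribed, and it chooses only the position $z$.

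**Part 2: Position each expert's interval.** Fix an expert and define

$$I_t(z)=\mathbf 1\{a_t<Y_t-z\le b_t\},\qquad \psi_t(z)=\mathbf 1\{Y_t-z>a_t\}+\mathbf 1\{Y_t-z>b_t\}-\kappa .$$

Put $\gamma_k=2^{-k}r^{2/3}$ for $0\le k\le K$, where $K$ is the largest index with $\gamma_K\ge r$. Let $V_k$ be a $\gamma_k$-cover of $\mathcal F$. By (3),

$$\log|V_k|\le C\Lambda Tr^2/\gamma_k. \tag{6}$$

A level-$k$ node is a tuple $(v^0,\dots,v^k)\in V_0\times\dots\times V_k$. Its children are its extensions by one element of $V_{k+1}$. A level-0 node has center $z_t^0=v_t^0$. For $k\ge1$, the center $z_t^k$ is the projection of $v_t^k$ onto $[z_t^{k-1}-3\gamma_k,\,z_t^{k-1}+3\gamma_k]$.

Each node outputs a distribution of positions. A level-$K$ node outputs its center. A node at level $k<K$ mixes its children's outputs, with weights proportional to $\exp\{(r/\gamma_k)\cdot(\text{sum of past hit values})\}$.

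Let $H_t(v)$ be the hit value of the level-0 node $v$. The expert mixes these nodes with weights $q_t$, initially uniform. Its hit value is $H_t^j=\sum_vq_t(v)H_t(v)$. With $\lambda=r^{1/3}/8$, it updates

$$q_{t+1}(v)=q_t(v)\big[1+\lambda(H_t(v)-H_t^j)+2\lambda^2A_t(v)\big], \tag{7}$$

$$A_t(v)=\sum_{v'\in V_0}q_t(v')\,\mathrm{sgn}(v_t-v_t')\,\big(\psi_t(v_t)+\psi_t(v_t')\big).$$

Since $|A_t|\le4$, the bracket in (7) lies in $[3/4,5/4]$. Antisymmetry gives $\sum_vq_t(v)A_t(v)=0$, so $q_{t+1}$ is a probability vector.

**Part 3: Scan from narrow to wide.** Start with weights $\pi^0=1$ and $\pi^j=1/N$ for each expert. For $0\le j\le N$, fix $\eta_j=\min\{1/2,\sqrt{\log(2/\pi^j)/T}\}$, computed from these initial weights.

At time $t$, visit the experts in order of increasing width, breaking ties by index. On reaching $j$, stop with probability

$$\frac{\eta_j\pi^j}{\eta_0\pi^0+\eta_j\pi^j}$$

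and issue an interval drawn from that expert. If the scan never stops, issue $\mathbb R$.

Let $H_t$ be the hit value of this random interval. Let $P_t^j$ be the probability that the scan reaches $j$ and continues past it. After seeing $Y_t$, multiply each $\pi^j$ by $1+\eta_j\chi_t^j$, where

$$\chi_t^0=p-H_t,\qquad \chi_t^j=P_t^j\,(H_t^j-p)\quad(j\ge1).$$

An expert therefore gains weight when it covers well in rounds where it was passed over.

## 3. Theoretical Analyses

### 3.1 Assumptions and guarantees

**Assumption 1** (Error law). $F$ has a density with $F'(y)\le L$ and $|y|F'(y)\le L$, for some $L\ge1$. If $\mathcal H=\{0\}$, only the first bound is required.

**Assumption 2** (Error dependence). The variables $\Delta_t=\sup_y|P(\epsilon_t\le y\mid\mathcal I_t)-F(y)|$ satisfy $E\Delta_t\le\Delta$ for all $t$.

The main case is $\Delta=0$, in which $\epsilon_t\sim F$ is independent of $\mathcal I_t$. The algorithm uses none of $F$, $L$ and $\Delta$.

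**Theorem 1** (Upper bound).

*(a) On every data sequence, whether or not (1) holds, the algorithm satisfies $T^{-1}\sum_{t=1}^TH_t\ge1-\alpha-2/\sqrt T$.*

*(b) Under (1) and Assumptions 1 and 2, for every feature process,*

$$\mathrm{Gap}_T\le C\Lambda^3\,(r_T+\nu_T+\Delta),$$

*where $C$ depends only on $L$.*

**Theorem 2** (Lower bound). *Let $\mathcal F,\mathcal H$ be as in Section 2.1. For every procedure there are $f\in\mathcal F$, $h\in\mathcal H$, a non-random feature sequence, and i.i.d. errors satisfying Assumption 1 with $L=1$, such that*

$$\mathrm{Gap}_T\ge c\,\Lambda^{-3/2}\,(r_T+\nu_T),$$

*where $c>0$ depends only on $\alpha$. This remains true if $|\mathrm{cov}_t-p|$ in (2) is replaced by $(p-\mathrm{cov}_t)_+$.*

For $\Delta=0$, the minimax gap is therefore $r_T+\nu_T$ up to powers of $\Lambda$.

**Corollary 1** (Each fixed time). *Let $(X_t,\epsilon_t)_{t\in\mathbb Z}$ be strictly stationary and satisfy (1) and Assumption 1. Suppose $\epsilon_t$ is independent of $X_t$ and the past jointly. Fix $t$, draw $\tau$ uniformly from $\{0,\dots,T-1\}$, and start the algorithm at time $t-\tau$. Then*

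$$E\big|P(Y_t\in\hat C_t\mid X_t)-p\big|+E\,\mathrm{exc}_t\le C\Lambda^3(r_T+\nu_T).$$

**Corollary 2** (Strongly mixing errors). *Assume (1) and Assumption 1. Let the errors be stationary, independent of the feature process, and strongly mixing with coefficients $\bar\alpha(\cdot)$. Suppose $T/s\ge2$ is an integer, and run a separate copy of the algorithm on each residue class modulo $s$. Then*

$$\frac1T\sum_{t=1}^T\Big(E\big|P(Y_t\in\hat C_t\mid X_t)-p\big|+E\,\mathrm{exc}_t\Big)\le C\Lambda^3\Big(r_{T/s}+\nu_{T/s}+\sqrt{\bar\alpha(s)}\Big).$$

Each copy uses only responses at least $s$ steps old. Feedback may therefore arrive in batches of size $s$, as in EnbPI.

### 3.2 Remarks

**1. Width controls conditional coverage.** When $\Delta=0$, an interval of oracle width cannot over-cover at any $x$. If such intervals cover at rate $p$ on average, they must cover at nearly $p$ at most times. It therefore suffices to maximize hits at the right width, and $f$ itself need not be recovered.

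**2. The form of (3).** Two positions at distance $\gamma$ give different hits with probability $O(\gamma)$. Choosing among the candidates at that scale thus costs about $\sqrt{\gamma D_{\mathcal F}(\gamma)/T}$. Scales below $r$ can be ignored. Scales above $r^{2/3}$ are handled by the term $A_t$ in (7), which cancels the variance caused by badly placed candidates.

**3. The time average is needed without stationarity.** Take $M=2$, $X_t=t$, uniform errors on $[0,1]$, and $\mathcal F=\{0\}\cup\{2\cdot\mathbf 1_{\{i\}}:i\ge1\}$, so that $D_{\mathcal F}\le1$. Before time $t$, the functions $0$ and $2\cdot\mathbf 1_{\{t\}}$ generate the same data. An interval with positive coverage under both has $\mathrm{exc}_t=\alpha$. Hence the expected gap at time $t$ is at least $\min(\alpha,p)/2$ under one of them.

**4. Adaptation.** Given a list of at most $T$ pairs of classes, pool their experts and divide the experts' initial weights by $T$. Lemma 2 below changes only in its constant. Theorem 1(b) then holds for whichever pair contains $(f,h)$.

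### 3.3 Proof outline

Sums in Lemmas 2 and 3 run over $n_0<t\le T$. A superscript $j$ marks the expert.

**Lemma 2** (The scan). *On every data sequence, and for every expert $j$,*

$$\sum_t(p-H_t)\le2\sqrt T,\qquad \sum_tP_t^j(H_t^j-p)\le C\sqrt\Lambda\,T\nu .$$

**Lemma 3** (Positioning). *Under (1) and Assumptions 1 and 2, there is a random variable $R$ with $ER\le C\Lambda^2T(r+\nu+\Delta)$ such that, simultaneously for all experts,*

$$\sum_tE_t\big[I_t^j(f_t)-H_t^j\big]\le R+\sum_t\big|E_t\psi_t^j(f_t)\big|.$$

For each level slightly above $p$, Lemma 3 supplies an expert with nearly the oracle's width and coverage at that level. Lemma 2 shows that the scan rarely passes this expert. This bounds the width, and Remark 1 then gives conditional coverage.

The lower bound rests on the following lemma.

**Lemma 4** (Hard sequences). *Let $\mathcal G$ be $[0,M]$-valued, $\gamma\in[T^{-1/2},1]$, and let $D$ be an integer with $1\le D\le\min\{T,D_{\mathcal G}(\gamma)\}$. There is $\zeta\ge\gamma/2$ with the following property. Let $(\mathsf P_u)$ be the family of laws of $\epsilon+u$, or the family of laws of $e^u\epsilon$. Suppose*

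$$\mathrm{KL}(\mathsf P_u\|\mathsf P_0)\le c_1\frac{D}{T\Lambda^2}\qquad\text{for }0\le u\le3\zeta,$$

*where $c_1>0$ is universal. Then for any sequential estimator $\hat u_t$ there are $g\in\mathcal G$ and non-random $x_1,\dots,x_T$ such that, with independent responses drawn from $\mathsf P_{g(x_t)}$,*

$$\sum_{t=1}^TP\big(|\hat u_t-g(x_t)|\ge\zeta/4\big)\ge T/8 .$$

For the location class, we apply Lemma 4 to a Laplace density with a small jump at each end of its shortest interval.

## 4. Examples

All entries hold up to constants and powers of $\Lambda$. We take $1\le k<T$ and $1\le B\le T$.

| Class | $D(\gamma)$ | $r_T$, as location class | $\nu_T$, as log-scale class |
|---|---|---|---|
| A free level for each of $k$ groups, such as hours or sensors | $k$ | $T^{-1/2}+(k/T)^{3/4}$ | $(k/T)^{1/2}$ |
| At most $k$ jumps on $\{1,\dots,T\}$ | $k$ | $T^{-1/2}+(k/T)^{3/4}$ | $(k/T)^{1/2}$ |
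| Total variation at most $B$ on $\{1,\dots,T\}$ | $\min(B/\gamma,T)$ | $(B/T)^{1/2}$ | $(B/T)^{1/3}$ |
| A fixed Hölder ball of order $\beta$ on $[0,1]^d$ | $\gamma^{-d/\beta}$ for small $\gamma$ | $T^{-\min\{1/2,\,\beta/(\beta+d)\}}$ | $T^{-\beta/(2\beta+d)}$ |

Functions that realize distinct paths of a shattered tree are $\gamma$-separated in supremum norm. So $D(\gamma)$ is at most the base-2 logarithm of the size of a $\gamma/3$-net, and the standard nets give the upper bounds in the second column. Freely chosen levels, or disjoint bumps in the last row, give the lower bounds. The remaining columns follow from (3) and (4).

In these examples the last column is also the classical root-mean-square rate for estimating the function under Gaussian errors. Comparing the last two columns shows that intervals can converge faster than the location can be estimated, but no faster than the scale.

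Taking $X_t=t$ in the middle rows gives upper bounds for change points and drift. Taking $X_t$ to be clipped lags of $Y_t$ in the last row covers nonlinear autoregressions, with no ergodicity condition.

## 5. Conclusion and Extension

For errors independent of the past and satisfying Assumption 1, inequalities (3) and (4) give the minimax time-averaged gap in conditional coverage and width, up to logarithms. This holds for all bounded classes as in Section 2.1, under arbitrary feature dynamics.

Methodologically, the algorithm enumerates covers and can take exponential time. It would be useful to know which classes allow the same rate in polynomial time.

Theoretically, we have not optimized the logarithms, and we do not claim that Corollary 2 is sharp under slow mixing. The rates are also worst-case over Assumption 1, and smoother error densities may permit faster ones.

## Appendix A. Proofs

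Constants depend only on $L$ in the upper bounds, and only on $\alpha$ in the lower bounds. We use three standard facts.

- **(F1)** $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.
- **(F2)** Exponential weights with rate $\eta$ on $m$ actions, with rewards in $[0,1]$, has regret at most $(\log m)/\eta+\eta n/8$ over $n$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Rounds in which all rewards agree change neither the weights nor the regret, so they need not be counted in $n$.
- **(F3)** For $m$ martingales started at zero, of length at most $T$ and with increments bounded by 4, the expected largest absolute final value is at most $C\sqrt{T\log(2m)}$. This follows from the Azuma–Hoeffding inequality and a union bound.

### A.1 Proof of Lemma 1

Cover $[0,M]$ by $m\le M/\gamma+1$ consecutive half-open cells of length $\gamma$. Given a nonempty subclass $\mathcal G'$ and a point $x$, split $\mathcal G'$ according to the cell containing $g(x)$.

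Two parts from non-adjacent cells cannot both have dimension $D_{\mathcal G'}(\gamma)$, since joining their trees at $x$ would give a deeper shattered tree. So the parts of full dimension lie in two adjacent cells. Call the common endpoint of these cells the *default prediction*. If no part has full dimension, or $\mathcal G'$ is empty, the default is 0.

A predictor is specified by at most $D_{\mathcal G}(\gamma)$ correction times, each with a cell. It starts from $\mathcal G'=\mathcal G$. At a correction time it predicts the midpoint of the specified cell and replaces $\mathcal G'$ by the corresponding part. At other times it predicts the default.

Given $g$ and $x_1,\dots,x_T$, make a correction to the cell of $g(x_t)$ exactly when the default misses $g(x_t)$ by more than $\gamma$. Each correction keeps $g$ in $\mathcal G'$ and lowers the dimension, so there are at most $D_{\mathcal G}(\gamma)$ of them. The number of predictors is at most $(1+Tm)^{D_{\mathcal G}(\gamma)}$. ∎

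### A.2 Proof of Lemma 2

Fix a round. Let $S^j$ be the probability of stopping at $j$, and $S^\infty$ the probability of never stopping. The stopping rule gives $\eta_j\pi^jP_t^j=\eta_0\pi^0S^j$. Also

$$H_t-p=\sum_{j\ge1}S^j(H_t^j-p)+\alpha S^\infty .$$

Hence the total weight changes by

$$\sum_{j\ge0}\eta_j\pi^j\chi_t^j=\eta_0\pi^0\Big[p-H_t+\sum_{j\ge1}S^j(H_t^j-p)\Big]=-\eta_0\pi^0\alpha S^\infty\le0 .$$

So no weight ever exceeds 2. Write $\pi^j_{\rm init}$ for the initial weight. Since $|\chi_t^j|\le1$, (F1) gives

$$\eta_j\sum_t\chi_t^j-\eta_j^2T\le\log(2/\pi^j_{\rm init}).$$

Therefore $\sum_t\chi_t^j\le2\sqrt{T\log(2/\pi^j_{\rm init})}$. When $\eta_j=1/2$, this holds because the right side is at least $T$. The case $j=0$ gives the first claim, and (5) gives the second. ∎

### A.3 Proof of Lemma 3

Fix an expert. Steps 1 and 2 are deterministic. The function $\psi_t$ is non-increasing, and

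$$|I_t(z)-I_t(z')|\le|\psi_t(z)-\psi_t(z')|.$$

Define

$$O_t(z,\gamma)=\psi_t(z-\gamma)-\psi_t(z+\gamma)\in\{0,1,2\},\qquad \Omega_k=\sum_tO_t(f_t,4\gamma_k).$$

If $O_t(z,\gamma)=0$, then $I_t$ is constant on $[z-\gamma,z+\gamma]$.

**Step 1: Fine scales.** The output of a level-$k$ node is supported within $\sum_{l>k}3\gamma_l\le3\gamma_k$ of its center. Choose $v^k\in V_k$ with $\max_t|v_t^k-f_t|\le\gamma_k$. Then $|v_t^k-v_t^{k-1}|\le3\gamma_k$, so along this branch $z_t^k=v_t^k$.

All children of the level-$k$ node on this branch have the same hit value unless $O_t(f_t,4\gamma_k)\ge1$. By (F2) and (6), the node's regret is at most $C\Lambda Tr+(r/\gamma_k)\Omega_k$. At the leaf, $\sum_t|I_t(f_t)-I_t(v_t^K)|\le\Omega_K$. Writing $v=v^0$ and using $K\le\Lambda$, we obtain

$$\sum_t\big[I_t(f_t)-H_t(v)\big]\le C\Lambda^2Tr+\Omega_K+\sum_{k<K}\frac r{\gamma_k}\Omega_k. \tag{8}$$

**Step 2: The coarsest scale.** Put

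$$Z_t=\sum_{v'}q_t(v')\,|\psi_t(v_t')-\psi_t(v_t)|,\qquad \bar s_t(v)=\sum_{v'}q_t(v')\,\mathrm{sgn}(v_t-v_t'),$$

$$\bar O_t=\sum_{v'}q_t(v')\,O_t(v_t',3\gamma_0).$$

Monotonicity of $\psi_t$ gives the identity

$$A_t(v)=Z_t+2\bar s_t(v)\psi_t(v_t).$$

Every $v'\in V_0$ satisfies $|H_t(v')-I_t(v_t')|\le O_t(v_t',3\gamma_0)$. Consequently

$$(H_t(v)-H_t^j)^2\le|H_t(v)-H_t^j|\le Z_t+O_t(f_t,4\gamma_0)+\bar O_t .$$

Apply (F1) to (7), using $(x+y)^2\le2x^2+2y^2$ and $|A_t|\le4$. The two terms $\pm2\lambda^2Z_t$ cancel, leaving

$$\log\frac{q_{t+1}(v)}{q_t(v)}\ge\lambda(H_t(v)-H_t^j)+4\lambda^2\bar s_t(v)\psi_t(v_t)-2\lambda^2\big(O_t(f_t,4\gamma_0)+\bar O_t\big)-128\lambda^4 .$$

The left sides sum to at most $\log|V_0|$. By (6), $(\log|V_0|)/\lambda+128\lambda^3T\le C\Lambda Tr$. Also $|\psi_t(v_t)-\psi_t(f_t)|\le O_t(f_t,4\gamma_0)$. Hence

$$\sum_t\big[H_t(v)-H_t^j\big]\le C\Lambda Tr+6\lambda\Omega_0+2\lambda\sum_t\bar O_t+4\lambda\max_{v'\in V_0}\Big|\sum_t\bar s_t(v')\psi_t(f_t)\Big|. \tag{9}$$

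**Step 3: Conditional expectations.** Add (8) and (9). The chosen branch no longer appears. In each sum over $t$, replace the summand by its $E_t$-expectation. Each replacement costs the final value of a martingale with increments bounded by 4.

Since $\sigma_t\ge1$, any $\mathcal I_t$-measurable $z$ satisfies $E_tO_t(z,\gamma)\le4L\gamma+4\Delta_t$. We have $\gamma_K<2r$, $\lambda\gamma_0=r/8$ and $\sum_kr/\gamma_k\le2$. So the conditional expectations of the terms involving $\Omega_k$ and $\bar O_t$ total at most $C\Lambda Tr+C\sum_t\Delta_t$.

The factor $\bar s_t(v')$ is $\mathcal I_t$-measurable and lies in $[-1,1]$, and $4\lambda\le1$. So the conditional expectations in the last term of (9) contribute at most $\sum_t|E_t\psi_t(f_t)|$.

It remains to bound the martingales uniformly over experts. We apply (F3) conditionally on the first $n_0$ rounds. Apart from the last term of (9), each family of martingales is indexed by the $N$ experts, and the families' coefficients have bounded sum. By (5), they contribute at most $C\sqrt\Lambda\,T\nu$ in expectation. The last family is indexed by the experts and by $V_0$, and contributes at most

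$$C\lambda\sqrt{T\log(2N|V_0|)}\le C\sqrt\Lambda\,T(\nu+r).$$

Let $R$ be the sum of $C\Lambda^2Tr$, $C\sum_t\Delta_t$ and these weighted maxima. ∎

### A.4 Proof of Theorem 1

Part (a) follows from Lemma 2, since $H_t=1$ for $t\le n_0$.

For part (b), Assumption 1 gives

$$|F(y+x)-F(y)|\le L|x|,\qquad|F(e^xy)-F(y)|\le L|x|,\qquad Q(e^xw)\le Q(w)+2L|x|. \tag{10}$$

The third bound follows from the second by rescaling both endpoints of an interval. When $\mathcal H=\{0\}$, the last two bounds are used only with $x=0$.

**Step 1: Reduction to width.** We have $\mathrm{cov}_t-p\le\mathrm{exc}_t+2\Delta_t$. Therefore

$$|\mathrm{cov}_t-p|\le(p-\mathrm{cov}_t)+2\,\mathrm{exc}_t+4\Delta_t .$$

Since $E\,\mathrm{cov}_t=EH_t$, part (a) yields

$$\mathrm{Gap}_T\le\frac2{\sqrt T}+4\Delta+\frac3T\sum_{t=1}^TE\,\mathrm{exc}_t. \tag{11}$$

**Step 2: The grid is fine enough.** Let $J'$ be a fixed interval, and let $\tau$ be the first $i$ with $\epsilon_i\in J'$. Then

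$$1\ge\sum_{i\le n_0}E\big[\mathbf 1\{\tau\ge i\}\,P(\epsilon_i\in J'\mid\mathcal I_i)\big]\ge n_0F(J')P(\tau>n_0)-2n_0\Delta .$$

So $J'$ contains none of the first $n_0$ errors with probability at most $(n_0^{-1}+2\Delta)/F(J')$. By (10), each of these errors $\epsilon_i$ has a grid point $y\in G$ with $|F(y)-F(\epsilon_i)|\le2L/T$.

Fix $\rho\in(0,\alpha)$. The function $Q$ is continuous and its defining supremum is attained. So there is a closed interval $J$ with $F(J)=Q(|J|)=p+\rho/2$. Let $a$ and $b$ be the smallest and largest grid points in $J$. If there are none, take $a=b$ to be any grid point. Put $\xi=F(J)-F((a,b])$.

Let $6L/T<x<F(J)/2$. If $\xi>2x$, then one of the two end pieces of $J$ of mass $x$ contains no grid point. The middle third of that piece, by mass, then contains none of the first $n_0$ errors. Thus $P(\xi>2x)\le6(n_0^{-1}+2\Delta)/x$. Integrating gives

$$E\xi\le C\Lambda(T^{-1/2}+\Delta).$$

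**Step 3: A good expert.** Choose $u\in U$ with $\max_t|u_t-h(X_t)|\le\nu$. Choose $\kappa$ within $1/T$ of $2-F(a)-F(b)$. Let $j=(u,a,b,\kappa)$. This index may depend on the whole sample. Conditional expectations below are computed for each fixed expert and then evaluated at $j$.

Put $p_\rho=p+\rho/2+2L\nu$. Since $b-a\le|J|$, (10) gives

$$Q\big((b_t-a_t)/\sigma_t\big)\le p_\rho, \tag{12}$$

$$E_tI_t^j(f_t)\ge p_\rho-\xi-4L\nu-2\Delta_t,\qquad|E_t\psi_t^j(f_t)|\le1/T+2L\nu+2\Delta_t .$$

By (12), the deficits $d_t=p_\rho+2\Delta_t-E_tH_t^j$ are nonnegative. Lemma 3 and Step 2 give

$$E\sum_{t>n_0}d_t\le C\Lambda^2T(r+\nu+\Delta).$$

**Step 4: The scan rarely passes this expert.** Since $d_t\ge0$ and $P_t^j\le1$,

$$\frac\rho2\sum_{t>n_0}P_t^j\le\sum_{t>n_0}P_t^j(E_tH_t^j-p)+\sum_{t>n_0}d_t .$$

By Lemma 2, the first sum on the right is at most

$$C\sqrt\Lambda\,T\nu+\max_{j'}\Big|\sum_{t>n_0}P_t^{j'}\big(H_t^{j'}-E_tH_t^{j'}\big)\Big|.$$

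By (F3) and (5), this has expectation at most $C\sqrt\Lambda\,T\nu$.

Suppose $\rho\ge4L\nu$, so that $p_\rho\le p+\rho$. By (12), $\mathrm{exc}_t>\rho$ requires an interval strictly wider than that of expert $j$. Hence $P(\mathrm{exc}_t>\rho\mid\mathcal I_t)\le P_t^j$. With $\Psi=C\Lambda^2(r+\nu+\Delta)$, we conclude that

$$\frac1T\sum_{t>n_0}P(\mathrm{exc}_t>\rho)\le\min\{1,\Psi/\rho\}.$$

Enlarge $C$ so that $\Psi\ge4L\nu$. The bound then holds for all $\rho\in(0,\alpha)$. Since $\mathrm{exc}_t\le\alpha$ and $\Psi\ge T^{-1/2}$, integration over $\rho$ gives

$$\frac1T\sum_{t=1}^TE\,\mathrm{exc}_t\le\frac{n_0}T+\Lambda\Psi .$$

Substituting into (11) completes the proof. ∎

### A.5 Proof of Lemma 4

**Step 1: A tree with prescribed values.** Round all function values to the nearest multiple of $\gamma/8$. There are $m\le8M/\gamma+2$ possible values. Call a tree *exact* if its nodes carry labels $(x,u^-,u^+)$ with $u^+-u^-\ge\gamma/2$, and every path $\omega$ has a rounded function taking the value $u_i^{\omega_i}$ at each $x_i$ on the path.

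Consider a set of rounded functions with no exact tree of depth $k+1$. Let $n(D,k)$ be the largest number of paths that such a set can realize on a depth-$D$ tree with labels $(x,y)$, in the sense that $\omega_i(g(x_i)-y_i)\ge\gamma/4$ along the path.

Group the functions by their value at the root. If each side of the margin had a group with an exact tree of depth $k$, there would be one of depth $k+1$. So on one side no group has such a tree, and

$$n(D,k)\le n(D-1,k)+m\,n(D-1,k-1),\qquad n(0,k)\le1,\quad n(D,-1)=0 .$$

By induction,

$$n(D,k)\le\sum_{i\le k}\binom Dim^i\le(2m)^k(3/2)^D .$$

The rounded class realizes all $2^D$ paths of a $\gamma$-shattered tree. It therefore has an exact tree of some depth $k_0$ with $cD/\Lambda\le k_0\le D$.

**Step 2: Comparable gaps.** Color each node by the integer $l\ge0$ for which $u^+-u^-\in[2^l\gamma/2,\,2^l\gamma)$. There are at most $C\Lambda$ colors. For each color, record the largest depth of an embedded complete binary tree of that color. Here embedded means that the two subtrees of each node lie on its two sides in the original tree.

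These depths sum to at least the depth of the tree, by induction. Indeed, if the two subtrees of the root have different records, their coordinatewise maximum has a larger sum than one of them. If the records agree, the root increases the entry of its own color by one.

We obtain $\zeta\ge\gamma/2$ and an exact tree of depth $k$, with $c_2D/\Lambda^2\le k\le D$, whose gaps all lie in $[\zeta,2\zeta]$. Each path $\omega$ has a function $g_\omega\in\mathcal G$ with $|g_\omega(x_i)-u_i^{\omega_i}|\le\gamma/16\le\zeta/8$. Set $c_1=c_2/8$.

**Step 3: Information.** Draw $\omega$ uniformly and use the function $g_\omega$. Present each node $x_i$ of the path for a block of $n=\lfloor T/k\rfloor$ rounds, and repeat $x_k$ in any remaining rounds. Note that $nk\ge T/2$.

In block $i$, translate or rescale the responses so as to subtract $u_i^--\zeta/8$ from their parameter. This transformation depends only on $\omega_{<i}$. Let $\tilde Y$ collect the $nk$ transformed responses. Given $\omega$, they are independent, with laws $\mathsf P_u$ for values $u\in[0,3\zeta]$. Mutual information is at most the average divergence to any fixed law, here $\mathsf P_0^{\otimes nk}$. Hence

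$$\sum_{i=1}^k\mathrm{MI}(\omega_i;\tilde Y,\omega_{<i})=\mathrm{MI}(\omega;\tilde Y)\le nk\cdot\frac{c_1D}{T\Lambda^2}\le\frac k8 .$$

In block $i$, the estimate $\hat u_t$ is a function of $(\tilde Y,\omega_{<i})$ and independent randomization. Guess $\omega_i$ according to the side of $(u_i^-+u_i^+)/2$ on which $\hat u_t$ lies. By Pinsker's inequality, the guess is correct with probability at most $\tfrac12+\sqrt{\mathrm{MI}(\omega_i;\tilde Y,\omega_{<i})/2}$. By concavity, the average of this bound over $i$ is at most $3/4$.

A wrong guess implies $|\hat u_t-g_\omega(x_i)|\ge\zeta/2-\zeta/8\ge\zeta/4$. The expected number of such rounds is at least $nk/4\ge T/8$. Some fixed $\omega$ attains at least this average. ∎

### A.6 Proof of Theorem 2

Write $\ell_t=(p-\mathrm{cov}_t)_++\mathrm{exc}_t$. Below, $c_0$ is a sufficiently small constant depending on $\alpha$.

**Step 1: A hard law for location.** For $0<\theta\le1/2$, let

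$$z_\theta=\log(1+e^{-\theta}p/\alpha),\qquad J^*=[-z_\theta,z_\theta].$$

Let $Z$ have density

$$\varphi(z)=\tfrac12A_\theta\exp\big(-|z|-\theta\,\mathbf 1\{z\notin J^*\}\big),$$

where $A_\theta\in[1,e^\theta]$ is the normalizing constant. Then $P(Z\in J^*)=p$, $\varphi\le1$ and $|z|\varphi(z)\le1$. The number $z_\theta$ is bounded above and below by positive constants.

For $0\le u\le1$, the variable $\xi=\log(\varphi(Z)/\varphi(Z+u))$ satisfies $Ee^{-\xi}=1$ and

$$|\xi|\le u+\theta\,\mathbf 1\{\text{exactly one of }Z,\,Z+u\text{ lies in }J^*\}.$$

The event in the indicator has probability at most $2u$. Therefore

$$\mathrm{KL}(Z+u\,\|\,Z)=E[\xi+e^{-\xi}-1]\le CE\xi^2\le C(u^2+\theta^2u). \tag{13}$$

Next put $\tau=e^{-\theta/2}\varphi(z_\theta)$. Then $\varphi>\tau$ exactly on $J^*$, and $|\varphi-\tau|\ge c\theta$ everywhere. A bounded interval $J$ with midpoint $m$ satisfies $|J\triangle J^*|\ge2\min(|m|,z_\theta)$. Hence

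$$p-P(Z\in J)+\tau(|J|-|J^*|)=\int_{J\triangle J^*}|\varphi-\tau|\ge c\theta\min(|m|,1).$$

Let $Q_Z$ be the function $Q$ for the law of $Z$. Extending $J^*$ shows that $Q_Z(|J|)-p\ge c\min(|J|-|J^*|,1)$ whenever $|J|\ge|J^*|$. Combining the two bounds,

$$\big(p-P(Z\in J)\big)_++\big(Q_Z(|J|)-p\big)_+\ge c\theta\min(|m|,1). \tag{14}$$

For an empty or unbounded $J$, the left side is at least $\min(p,\alpha)$, so (14) holds with any value of $m$.

**Step 2: The term $r_T$.** Suppose $r_T>T^{-1/2}$, and let $r=\max(T^{-1/2},r_T/2)<r_T$. By (3), some $\gamma\in[r,r^{2/3}]$ satisfies $D_{\mathcal F}(\gamma)\ge D:=\lceil Tr^2/\gamma\rceil$. Note that $D\le T$. Take $\zeta$ from Lemma 4, and set

$$\rho=\frac{c_0\gamma}\Lambda,\qquad\theta=\frac r{2\gamma\sqrt\Lambda},\qquad W=\frac\zeta\rho,\qquad\epsilon=WZ,\qquad h=0 .$$

Then $\theta\le1/2$ and $W\ge1/(2c_0)\ge1$, so Assumption 1 holds with $L=1$. For $0\le u\le3\zeta$, (13) and $\gamma^3\le r^2$ give

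$$\mathrm{KL}(\epsilon+u\,\|\,\epsilon)\le C(\rho^2+\theta^2\rho)\le\frac{Cc_0r^2}{\gamma\Lambda^2}\le\frac{c_1D}{T\Lambda^2}.$$

Apply Lemma 4 with $\hat u_t$ equal to the midpoint of $\hat C_t$, or to 0 if there is none. When $|\hat u_t-f_t|\ge\zeta/4$, inequality (14) with $J=(\hat C_t-f_t)/W$ gives $\ell_t\ge c\theta\rho$. Thus

$$\frac1T\sum_tE\ell_t\ge c\theta\rho\ge c\,r_T\Lambda^{-3/2}.$$

**Step 3: A hard law for scale.** Now let $Z$ have density $z^2e^{-z}/2$ on $(0,\infty)$, and let $\Upsilon$ be independent and uniform on $[0,1]$. For $W\ge1$, put $\epsilon=\Upsilon e^{WZ}$.

This is a mixture of uniform laws on intervals $[0,b]$ with $b\ge1$. So Assumption 1 holds with $L=1$. The density is non-increasing on $[0,\infty)$, which gives $Q=F$ there.

For $u\ge0$, data processing and $E[Z^{-1}]=E[Z^{-2}]=1/2$ give

$$\mathrm{KL}(e^u\epsilon\,\|\,\epsilon)\le E\Big[\frac uW-2\log\Big(1+\frac u{WZ}\Big)\Big]\le\frac{u^2}{2W^2}. \tag{15}$$

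The map $z\mapsto Q(e^{Wz})$ is the CDF of $Z+W^{-1}\log\Upsilon$. Its density at $z>0$ is at least $z^2e^{-z}/4$. Its $p$-quantile $z^*$ tends to that of $Z$ as $W\to\infty$. So, for $W$ above a constant depending on $\alpha$,

$$|Q(e^{Wz})-p|\ge c\min(|z-z^*|,1)\qquad\text{for all }z .$$

Since $\mathrm{cov}_t\le Q(|\hat C_t|/\sigma_t)$, we always have $\ell_t\ge|Q(|\hat C_t|/\sigma_t)-p|$. Put $\hat u_t=\log|\hat C_t|-Wz^*$, allowing the values $\pm\infty$. Then

$$\ell_t\ge c\min\big(|\hat u_t-h(X_t)|/W,\ 1\big). \tag{16}$$

**Step 4: The term $\nu_T$.** Suppose $\nu_T>T^{-1/2}$, and let $\gamma=\max(T^{-1/2},\nu_T/2)$. By (4), $D_{\mathcal H}(\gamma)\ge D:=\lceil T\gamma^2\rceil$. Fix any $f\in\mathcal F$ and subtract it from the responses.

Take $\zeta$ from Lemma 4 and set $W=\zeta\Lambda/(c_0\gamma)\ge1/(2c_0)$. By (15), the divergence for $0\le u\le3\zeta$ is at most $5c_0^2\gamma^2/\Lambda^2$, so Lemma 4 applies. With (16), it gives

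$$\frac1T\sum_tE\ell_t\ge c\gamma/\Lambda\ge c\,\nu_T/\Lambda .$$

**Step 5: The term $T^{-1/2}$.** Repeat Step 4 with $\gamma=T^{-1/2}$, $D=1$, and the two constant log-scales $0$ and $1$. A constant scale can be absorbed into the error law, since $e\cdot\epsilon$ also satisfies Assumption 1 with $L=1$. Both alternatives therefore belong to model (1) with $h=0$. This gives the lower bound $cT^{-1/2}/\Lambda$ for every pair of classes.

The largest of the bounds from Steps 2, 4 and 5 is at least $c\Lambda^{-3/2}(r_T+\nu_T)$. ∎

### A.7 Proofs of the corollaries

By Jensen's inequality, $E|P(Y_t\in\hat C_t\mid X_t)-p|\le E|\mathrm{cov}_t-p|$.

For Corollary 1, condition on $\tau$. By stationarity, the expected gap at time $t$ equals that in round $\tau+1$ of a run started at time 1. Averaging over $\tau$ gives $\mathrm{Gap}_T$, and Theorem 1 applies with $\Delta=0$.

For Corollary 2, give each copy its own information sets $\mathcal I_t$. The errors are independent of the features and of the randomization. So the conditional CDF $F_t$ of $\epsilon_t$ depends only on errors at least $s$ steps old. The definition of strong mixing gives $E|F_t(y)-F(y)|\le2\bar\alpha(s)$ for each $y$.

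Apply this at the quantiles of $F$ of orders $i/n$ for $0<i<n$, and use monotonicity between them. This gives $E\Delta_t\le1/n+2n\bar\alpha(s)$ for every integer $n\ge1$. Optimizing over $n$ shows that Assumption 2 holds with $\Delta=C\sqrt{\bar\alpha(s)}$. Apply Theorem 1 to each copy with horizon $T/s$, and average over the copies. ∎
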